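# A Short Proof of the Lower Limit of Discrete Universal Denoising

Claude

*Autonomous unpublished manuscript*

*Keywords:* denoising, individual sequences, regret, moment inequalities

## Abstract

Viswanathan and Ordentlich showed that on sequences of length $n$, the worst-case regret of any denoiser against the best $k$-th order sliding window denoiser is at least $c\rho^{2k}n^{-1/2}(1+o(1))$, where $c$ and $\rho$ come from the channel and the loss function. Their proof rests on a central limit theorem for dependent random variables. We give a short proof that uses no limit theorem: after conditioning on the noisy sequence, it consists of two applications of the arithmetic–geometric mean inequality. The hypotheses and the base $\rho$ are unchanged, and the bound obtained holds for every $k$ and every $n>2k$.

A few more lines, using the ordinary central limit theorem, recover the value of $c$ in the original proof, even when $k$ grows as a small multiple of $\ln n$.

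## 1 Introduction

A denoiser sees the output of a discrete memoryless channel and estimates the sequence that was sent. For a known invertible channel on $M$ symbols, the DUDE algorithm of Weissman *et al.* [1] comes within $\mathcal O(\sqrt{kM^{2k}/n})$ of the loss of the best $k$-th order sliding window denoiser chosen in hindsight. Viswanathan and Ordentlich [2, Theorem 6] proved that, for fixed $k$, the rate $n^{-1/2}$ cannot be improved in any non-trivial problem, and that its coefficient typically grows exponentially in $k$.

Their proof, the only one we know of, draws the clean sequence *i.i.d.* from a distribution under which two reconstructions are tied. This reduces the problem to the fluctuations of one sum for each window pattern. Because windows overlap, the summands are dependent. The fluctuations are found in [2] from the Hoeffding–Robbins central limit theorem, a covariance calculation involving the self-overlaps of the pattern, and uniform integrability. Growing $k$ requires, in addition, a Berry–Esseen inequality for dependent variables and a tail estimate.

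We keep the choice of distribution and the reduction from [2], where the averaging idea is credited to Cover [3], and we replace the rest. The point is that the windows are determined by the noisy sequence, while the clean symbols are independent given that sequence. Conditionally, each sum is therefore an ordinary random walk. Overlaps affect only the number of its steps, for which a crude second moment bound is enough.

The tools are not new. Conditioning on the number of observations in each cell is standard in lower bounds for classification, where the observations are independent [4, 5]. The analogous problem of prediction against Markov experts is treated in [6]. Our Lemma 2 is the classical fourth moment method; see Berger [7]. What we add is the observation that these tools give the full denoising bound, with no loss from the overlaps.

Section 2 fixes notation, and Section 3 contains the theorem and its proof. Section 4 discusses growing $k$. Section 5 treats general context sets and two-dimensional data.

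## 2 Notation

Let $\mathcal A$ be an alphabet of size $M$. The channel turns the input $x$ into the output $z$ with probability $\mathbf\Pi(x,z)$, independently at each position. Reconstructing $x$ as $\hat x$ costs $\Lambda(x,\hat x)$. The columns of $\mathbf\Pi$ and $\Lambda$ are written $\pi_z$ and $\lambda_{\hat x}$. We use $\odot$ for the componentwise product, $z_i^j$ for $(z_i,\dots,z_j)$, and $s^+$ for $\max\{s,0\}$.

For $k\ge0$ and $n>2k$, put $I=\{k+1,\dots,n-k\}$ and $m=|I|=n-2k$. A *denoiser* is any map $\hat X^n:\mathcal A^n\to\mathcal A^n$. Its loss, and that of the best $k$-th order sliding window rule, are

$$
L_{\hat X^n}(x^n,z^n)=\frac1m\sum_{i\in I}\Lambda\big(x_i,\hat X^n(z^n)[i]\big),
\qquad
D_k(x^n,z^n)=\min_{f:\mathcal A^{2k+1}\to\mathcal A}\frac1m\sum_{i\in I}\Lambda\big(x_i,f(z_{i-k}^{i+k})\big).
$$

With $Z^n$ denoting the channel output on input $x^n$, the *regret* is

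$$
\hat R_k(\hat X^n)=\max_{x^n\in\mathcal A^n}E\big[L_{\hat X^n}(x^n,Z^n)-D_k(x^n,Z^n)\big].
$$

## 3 Main Result

We prove Theorem 6 of [2] in a non-asymptotic form. Subsection 3.1 recalls its hypothesis, and subsection 3.2 gives the complete proof. Subsection 3.3 is needed only for the numerical value of the asymptotic constant.

### 3.1 Loss-neutral distributions

As in [2], a distribution $\mathbf P$ on $\mathcal A$ is *loss-neutral* if there are $t,a,b\in\mathcal A$ with

$$
\mathbf P\odot(\lambda_a-\lambda_b)\odot\pi_t\ne0,
\qquad
\mathbf P^T(\lambda_a\odot\pi_t)=\mathbf P^T(\lambda_b\odot\pi_t)=\min_{\hat x\in\mathcal A}\mathbf P^T(\lambda_{\hat x}\odot\pi_t).
\tag{1}
$$

The pair $(\mathbf\Pi,\Lambda)$ is *neutralizable* if such a distribution exists.

Fix $\mathbf P,t,a,b$ satisfying (1). Let $X\sim\mathbf P$, let $Z$ be the resulting channel output, and let $Q(z)=\mathbf P^T\pi_z$ be the law of $Z$. By (1), $Q(t)>0$, and both $a$ and $b$ minimize $E[\Lambda(X,\hat x)\mid Z=t]$ over $\hat x$.

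Let $\eta$ have the conditional law of $\Lambda(X,a)-\Lambda(X,b)$ given $Z=t$. Again by (1),

$$
E[\eta]=0,\qquad \sigma^2\stackrel{\text{def}}=E[\eta^2]>0.
$$

Also $|\eta|\le\Delta$, where $\Delta=\max_x|\Lambda(x,a)-\Lambda(x,b)|$. Finally, let $\gamma$ be the smallest positive value of $Q$, and put

$$
\rho=\sum_{z\in\mathcal A}\sqrt{Q(z)},\qquad \nu_k=(4k+1)\gamma^{-(2k+1)}.
$$

### 3.2 The lower bound

**Theorem 1.** Let $(\mathbf\Pi,\Lambda)$ be neutralizable and let $\mathbf P$ be any loss-neutral distribution. For all $k\ge0$, all $n>2k$ and every denoiser $\hat X^n$,

$$
\hat R_k(\hat X^n)\ge\frac{c\,\rho^{2k}}{\sqrt{n+\nu_k}},
\qquad\text{where } c=\frac{\sigma^2\sqrt{Q(t)}}{\sqrt{12}\,\Delta}>0 .
$$

In particular, for fixed $k$ and any sequence of denoisers, as $n\to\infty$,

$$
\hat R_k(\hat X^n)\ge\frac c{\sqrt n}\Big(\sum_{z\in\mathcal A}\sqrt{\mathbf P^T\pi_z}\Big)^{2k}(1+o(1)).
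$$

The running example of [2] shows the idea.

**Example 1.** Take the binary symmetric channel with crossover probability $0<\delta<1/2$, Hamming loss, and $\mathbf P=[1-\delta\ \ \delta]^T$. Then (1) holds with $t=1$, $a=0$, $b=1$. Given the whole noisy sequence, the clean bits under the observed ones are independent fair coins, so every denoiser gets half of them wrong on average. Now suppose a window with centre $1$ occurs $N$ times. The rule chosen in hindsight outputs the majority of the corresponding $N$ coins, and thereby saves on the order of $\sqrt N$ errors. These savings add up over the windows. □

The proof uses one inequality twice.

**Lemma 2.** If $Y\ge0$ is a bounded random variable, $K>0$, and $E[Y^2]\le K\,E[Y]$, then $E[\sqrt Y]\ge E[Y]/\sqrt K$.

**Proof** The arithmetic–geometric mean inequality gives $\sqrt u+\sqrt u+u^2\ge3u$ for $u\ge0$. Substituting $u=Y/K$ and taking expectations,

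$$
\frac{2E[\sqrt Y]}{\sqrt K}\ge\frac{3E[Y]}K-\frac{E[Y^2]}{K^2}\ge\frac{2E[Y]}K.\qquad\square
$$

**Proof of Theorem 1** Let $T_N$ be the sum of $N$ independent copies of $\eta$, and let $h(N)=E[T_N^+]$, with $h(0)=0$.

*Step 1: conditioning on the noisy sequence.* Draw $X^n$ *i.i.d.* from $\mathbf P$. The pairs $(X_i,Z_i)$ are then *i.i.d.* Hence, given $Z^n=z^n$, the $X_i$ are independent, and $X_i$ has the law of $X$ given $Z=z_i$.

Let $g(z)$ minimize $\mathbf P^T(\lambda_{\hat x}\odot\pi_z)$ over $\hat x$, choosing $g(t)=a$. Then $g(Z_i)$ minimizes the conditional expected loss at position $i$ given $Z^n$, so

$$
m\,E\big[L_{\hat X^n}(X^n,Z^n)\big]\ge E\Big[\sum_{i\in I}\Lambda(X_i,g(Z_i))\Big].
\tag{2}
$$

For a string $w$, write $Q(w)=\prod_jQ(w_j)$. Let $\mathcal W$ be the set of windows $w=w_{-k}^k$ with $w_0=t$ and $Q(w)>0$. For $w\in\mathcal W$, put

$$
I_w=\{i\in I:Z_{i-k}^{i+k}=w\},\qquad N_w=|I_w|,\qquad
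S_w=\sum_{i\in I_w}\big(\Lambda(X_i,a)-\Lambda(X_i,b)\big).
$$

Start from the rule $f(w)=g(w_0)$. Changing its value from $a$ to $b$ at a window $w\in\mathcal W$ lowers its total loss by $S_w$. Making this change wherever $S_w>0$ shows that

$$
m\,D_k(X^n,Z^n)\le\sum_{i\in I}\Lambda(X_i,g(Z_i))-\sum_{w\in\mathcal W}S_w^+.
\tag{3}
$$

Given $Z^n$, the set $I_w$ is fixed and $Z_i=t$ throughout it. So $S_w$ is conditionally a sum of $N_w$ independent copies of $\eta$, and $E[S_w^+\mid Z^n]=h(N_w)$. The maximum over $x^n$ is at least the average over $X^n$, and therefore (2) and (3) give

$$
\hat R_k(\hat X^n)\ge\frac1m\sum_{w\in\mathcal W}E[h(N_w)].
\tag{4}
$$

*Step 2: the size of the walk.* For $N\ge1$ we have $E[T_N^2]=N\sigma^2$ and

$$
E[T_N^4]=NE[\eta^4]+3N(N-1)\sigma^4\le3N\Delta^2\,E[T_N^2].
$$

Since $E[T_N]=0$, Lemma 2 with $Y=T_N^2$ yields

$$
h(N)=\tfrac12E|T_N|\ge\frac{\sigma^2}{\sqrt{12}\,\Delta}\sqrt N,
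\tag{5}
$$

which also holds for $N=0$.

*Step 3: the number of steps.* We have $E[N_w]=mQ(w)$. The probability that both $i$ and $j$ lie in $I_w$ is always at most $Q(w)$, and it equals $Q(w)^2$ when $|i-j|>2k$. Moreover $4k+1\le\nu_kQ(w)$, because $Q(w)\ge\gamma^{2k+1}$. Summing over $i,j\in I$,

$$
E[N_w^2]\le m\big((4k+1)Q(w)+nQ(w)^2\big)\le(n+\nu_k)Q(w)\,E[N_w].
$$

Lemma 2 with $Y=N_w$ yields

$$
\frac1mE\big[\sqrt{N_w}\big]\ge\sqrt{\frac{Q(w)}{n+\nu_k}}.
\tag{6}
$$

Finally, summing over the $2k$ non-central symbols gives

$$
\sum_{w\in\mathcal W}\sqrt{Q(w)}=\sqrt{Q(t)}\,\rho^{2k}.
\tag{7}
$$

Substituting (5), (6) and (7) into (4) proves the theorem. □

As noted in [2], $\rho>1$ unless $Q$ is a point mass. Outside that case the factor $\rho^{2k}$ grows exponentially in $k$.

### 3.3 The asymptotic constant

Theorem 6 of [2] asserts only that $c$ is positive, but its proof gives the value

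$$
c^*=\sigma\sqrt{\frac{Q(t)}{2\pi}}
=\sqrt{\frac{\big((\lambda_a-\lambda_b)\odot(\lambda_a-\lambda_b)\big)^T(\mathbf P\odot\pi_t)}{2\pi}}.
$$

In Example 1, $c=\sqrt{\delta(1-\delta)/6}$ and $c^*=\sqrt{\delta(1-\delta)/\pi}$. To obtain $c^*$, only Step 2 has to change.

**Theorem 3.** Under the hypotheses of Theorem 1, let $k$ be fixed or, more generally, let it vary with $n$ so that $\nu_k=o(n)$. Then for any sequence of denoisers, as $n\to\infty$,

$$
\hat R_k(\hat X^n)\ge\frac{c^*\rho^{2k}}{\sqrt n}(1+o(1)).
$$

**Proof** By the central limit theorem for *i.i.d.* variables, $T_N/\sqrt N$ converges in law to $G\sim\mathcal N(0,\sigma^2)$. Fatou's lemma then gives

$$
\liminf_{N\to\infty}\frac{h(N)}{\sqrt N}
=\liminf_{N\to\infty}\int_0^\infty\Pr\big(T_N>u\sqrt N\big)\,du
\ge E[G^+]=\frac\sigma{\sqrt{2\pi}}.
$$

So for each $0<\kappa<\sigma/\sqrt{2\pi}$ there is a $B\ge0$, depending only on $\kappa$ and the law of $\eta$, such that $h(N)\ge\kappa\sqrt N-B$ for all $N\ge0$. Use this in place of (5). Since $1\le\sqrt{\nu_kQ(w)}$ for $w\in\mathcal W$, relations (4), (6) and (7) give

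$$
\hat R_k(\hat X^n)\ge\sqrt{Q(t)}\,\rho^{2k}\left(\frac\kappa{\sqrt{n+\nu_k}}-\frac{B\sqrt{\nu_k}}{n-2k}\right).
$$

As $2k\le\nu_k=o(n)$, the bracket is $(\kappa+o(1))/\sqrt n$. Now let $\kappa$ increase to $\sigma/\sqrt{2\pi}$. □

## 4 Discussion

The overlap of windows enters the proof only through the count $4k+1$ in Step 3, so growing $k$ needs no separate argument. Theorem 10 of [2] covers $k=o(\ln n)$. Theorem 3 contains that result and also covers $k\le\theta\ln n$ for any $\theta>0$ with $2\theta\ln(1/\gamma)<1$, since then $\nu_k=o(n)$. As in [2], the bounds hold already for the regret averaged over clean sequences drawn *i.i.d.* from $\mathbf P$.

When $Q$ is uniform, as for the Z-channel example in [2, Section 5], the count can be sharpened. For $|i-j|\le2k$, the window at $j$ has $|i-j|$ symbols outside the window at $i$, so $\Pr(i,j\in I_w)\le Q(w)M^{-|i-j|}$. Since $M\ge2$, we have $\sum_{r\in\mathbb Z}M^{-|r|}\le3$, and $4k+1$ may be replaced by $3$ in Step 3 and in $\nu_k$. Thus

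$$
\hat R_k(\hat X^n)\ge\frac{c\,M^k}{\sqrt{n+3M^{2k+1}}}\qquad\text{for all }n>2k.
$$

For such problems, the regret can tend to zero only if $M^{2k}=o(n)$.

Theorems 8 and 15 of [2] concern different benchmarks, from the compound decision and stochastic settings. We do not reprove them.

## 5 Extensions

Step 2 does not involve the windows, and Step 1 needs only that they are determined by the noisy data and include the central symbol. Step 3 uses their probabilities and the number of windows that meet a given one. The two extensions in [2] therefore follow from the same proof, with the constant $c$ of Theorem 1.

### 5.1 Arbitrary context sets

Let $\mathcal C$ be a set of pairs of strings, each of length at most $k$, such that every element of $\mathcal A^k\times\mathcal A^k$ has exactly one pair of prefixes in $\mathcal C$. Reading the noisy sequence outwards from a position $i\in I$ assigns it a unique context $(u,v)\in\mathcal C$. Let $\hat R_{\mathcal C}$ be the regret against the best rule that depends on this context and on the central symbol.

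In the proof of Theorem 1, let $\mathcal W$ consist of the triples $w=(u,t,v)$ with $(u,v)\in\mathcal C$ and $Q(w)=Q(u)Q(t)Q(v)>0$. Let $I_w$ be the set of positions with context $(u,v)$ and central symbol $t$. The event $i\in I_w$ depends only on $Z_{i-k}^{i+k}$ and has probability $Q(w)\ge\gamma^{2k+1}$, so (4)–(6) are unchanged. This gives a finite-length form of [2, Theorem 11]:

$$
\hat R_{\mathcal C}(\hat X^n)\ge\frac c{\sqrt{n+\nu_k}}\sum_{(u,v)\in\mathcal C}\sqrt{Q(u)Q(v)}.
$$

### 5.2 Two-dimensional data

Consider $r\times s$ arrays with $r,s>2k$, and square windows of $d=(2k+1)^2$ symbols. The loss is averaged over the positions whose window lies inside the array. There are at most $rs$ such positions, and each window meets at most $(4k+1)^2$ windows, itself included. Every pattern of positive probability has probability at least $\gamma^d$.

Step 3 therefore holds with $rs$ in place of $n$ and $(4k+1)^2\gamma^{-d}$ in place of $\nu_k$, while the exponent in (7) becomes $d-1$. This gives a finite-size form of [2, Theorem 12]:

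$$
\hat R_k(\hat X^{r\times s})\ge\frac{c\,\rho^{\,d-1}}{\sqrt{rs+(4k+1)^2\gamma^{-d}}}.
$$
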